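\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hpi}{\widehat{\pi}_0}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hmu}{\widehat{\mu}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{center}
{\Large\sc A short proof of false discovery rate control\\
for the leave-p-out plug-in procedure}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Celisse and Robin estimate the proportion $\pi_0$ of true null
hypotheses by the height of one column of a histogram, chosen by
leave-$p$-out cross-validation. Their main theorem states that the
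Benjamini--Hochberg procedure, run with this estimator, controls the
false discovery rate (FDR) asymptotically. We give a short elementary
proof, which uses neither the consistency of the estimator nor the
convergence of the rejection threshold. It yields an explicit bound on
the FDR for any number of tests and any alternative density.

We also give a short proof of their consistency theorem. The hypotheses
of this second result have to be corrected, as we show by
counterexamples.
\end{abstract}

\section*{Introduction}

When $m$ independent hypotheses are tested, the procedure of Benjamini
and Hochberg \cite{BH} at level $\alpha$ has an FDR of at most
$\pi_0\alpha$. One may therefore gain power by running it at level
$\alpha/\hpi$, where $\hpi$ estimates $\pi_0$. This is called a plug-in
multiple testing procedure (plug-in MTP). Celisse and Robin \cite{CR}
built such an estimator from histograms and leave-$p$-out (LPO)
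cross-validation, in order to handle p-value densities that rise again
near~1. Their analysis leads up to the asymptotic control of the FDR
(their Theorem~2.2), by way of the consistency of $\hpi$ (their
Theorem~2.1). A revised version appeared as \cite{CR10}; our comments
and numbering refer to \cite{CR}.

The argument of \cite{CR} first finds the limit of $\hp/m$, where $\hp$
is the data-driven size of the test set. It then treats the LPO
criterion, its minimizer and $\hpi$ in turn. A continuity lemma for the
threshold and two limit theorems of Genovese and Wasserman \cite{GW}
complete it. Nguyen and Matias \cite{NM} pointed out that the flatness
assumption of Celisse and Robin is too weak for consistency. They proved
consistency for dyadic grids, under a monotonicity assumption and two
algebraic conditions that govern $\hp$. The last step of \cite{CR} also
needs a positive limiting threshold, as do the limit laws of Neuvial
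\cite{Neu}. This fails when $\alpha$ is below the critical value studied
by Chi \cite{Chi}, a case which the theorem does not exclude.

All these steps can be avoided. Let $h$ be the smallest column width. A
histogram does not see where the p-values lie inside $[0,h]$. If the
threshold falls below $h$, we may therefore treat $\hpi$ as a constant.
If it falls above $h$, the law of large numbers applies. Finally, the
null p-values alone raise every column to a height of about $\pi_0$, so
it does not matter which column is selected.

Both cases rest on known ideas. Replacing a null p-value by 0 is a
standard device, see \cite{BKY,BR}. Separating the small p-values from
those used for estimation goes back to Storey, Taylor and Siegmund
\cite{STS}, who also used the uniform law of large numbers away from~0.
The closest result is that of Heesen and Janssen \cite[Theorem~1]{HJ},
from whom we take the conditioning; see also Gao and Roquain
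\cite[Theorem~3.1]{GR}. The finite-sample bounds in these papers require
an estimator that is monotone in each p-value, or a threshold that is
capped. The procedure of \cite{CR} has neither property. Our
contribution is to notice that its first column supplies a level at
which to condition, and that no cap is needed.

Section~1 recalls the estimator. Section~2 contains the proofs. That of
the main theorem is in Section~\ref{sec:fdr} and does not use
Sections~\ref{sec:lpo} and \ref{sec:cons}, which deal with consistency.
Section~3 discusses the scope of the argument, and the counterexamples
are in the Appendix.

\section{The estimator of the proportion of true null hypotheses}

\subsection{Mixture model}
Let $(H_i,P_i)$, $1\le i\le m$, be i.i.d.\ pairs, with $m\ge2$. The
$i$th null hypothesis is true ($H_i=0$) with probability $\pi_0>0$, and
then $P_i$ is uniform on $[0,1]$. Otherwise $H_i=1$ and $P_i$ has a
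density $f$ on $[0,1]$. The p-values thus have density
\[
g=\pi_0+(1-\pi_0)f\ \ge\ \pi_0 ,
\]
and we write $G$ for their distribution function.

\subsection{The leave-$p$-out criterion}
Let $\omega$ be a partition of $[0,1]$ into intervals, called columns,
of lengths $\omega_j$. If $\hq_j$ is the fraction of p-values in the
$j$th column, its height is $\hq_j/\omega_j$. For a probability vector
$q$, put
\[
b(q)=\sum_j\frac{q_j^2}{\omega_j},\qquad
v(q)=\sum_j\frac{q_j(1-q_j)}{\omega_j}.
\]
After regrouping its terms, the LPO risk estimator \cite[(4)]{CR} reads
\begin{equation}\label{lpo}
\hR_p(\omega)=-b(\hq)+\frac{2m-p}{(m-1)(m-p)}\,v(\hq),
\qquad 1\le p\le m-1 .
\end{equation}
Let $V_p(q)$ be its variance when $m\hq$ is multinomial with parameters
$(m,q)$. Its mean square error is
\[
MSE_p(q)=B_p(q)^2+V_p(q),\qquad\text{where}\quad
B_p(q)=\frac{p\,v(q)}{m(m-p)} .
\]
These formulas serve here only as definitions. We do not use the
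expansion of $V_p$ in \cite[(6)]{CR}, which contains a misprint: it is
negative for $p=1$ and large $m$.

\subsection{Estimation procedure}
Fix integers $1\le N_{\min}<N_{\max}$. The grid $N$ consists of the
cells $((j-1)/N,j/N]$, $1\le j\le N$, with 0 added to the first one. The
collection $\Omega$ contains the partitions obtained from a grid
$N\in\{N_{\min},\dots,N_{\max}\}$ by merging one run of consecutive
cells into a \emph{central column}.

\medskip\noindent\textbf{Procedure:}
\begin{enumerate}
\item For each $\omega\in\Omega$, let $\hp(\omega)$ minimize
$MSE_p(\hq)$ over $p\in\{1,\dots,m-1\}$.
\item Let $\widehat\omega$ minimize $\hR_{\hp(\omega)}(\omega)$ over
$\Omega$.
\item Let $\hpi$ be the height of the central column $(\hl,\hmu]$ of
$\widehat\omega$.
\end{enumerate}
Ties are broken by any fixed rule based on the cell counts. A run of a
single cell gives the regular partition, whose central column is not
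determined by \cite{CR}. We then take the lowest column. This choice
plays no role in the main theorem.

\section{Asymptotic results}

\subsection{Convergence of the LPO criterion}\label{sec:lpo}
Let $g_\omega$ be the function obtained by averaging $g$ over each
column of $\omega$. We write $g_N$ when $\omega$ is the regular
partition into $N$ cells. There is no need to locate $\hp$: it is enough
that it does at least as well as $p=1$.

\begin{prop}\label{prop}
For any density $g$ and any $\omega$,
\[
\hR_{\hp(\omega)}(\omega)\xrightarrow[m\to+\infty]{a.s.}
-\|g_\omega\|_2^2 .
\]
\end{prop}

\begin{proof}
By \eqref{lpo}, $\hR_1$ is a Lipschitz function of $\hq$ on the simplex,
with a constant $C$ that does not depend on $m$. Hence
$V_1(q)\le C^2\,\E_q\|\hq-q\|^2\le C^2/m$ for every $q$. Since $v$ is
bounded and variances are nonnegative,
\[
B_{\hp}(\hq)^2\le MSE_{\hp}(\hq)\le MSE_1(\hq)=O(1/m).
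\]
Writing $2m-p=2(m-p)+p$ in \eqref{lpo}, we get
\[
\hR_{\hp}(\omega)=-b(\hq)+\frac{2v(\hq)+mB_{\hp}(\hq)}{m-1}
=-b(\hq)+O(m^{-1/2}).
\]
By the law of large numbers, $b(\hq)\to\|g_\omega\|_2^2$ almost surely.
\end{proof}

\noindent\textit{Remark:} In \cite[(8)]{CR}, $\hp$ is computed by
rounding the real minimizer if it lies in $[1,m-1]$, and is set to 1
otherwise. The proof covers this variant, since it applies to real $p$
and rounding multiplies $B_p$ by at most 3.

\subsection{Consistency of $\hpi$}\label{sec:cons}

\begin{thm}\label{thm:cons}
Assume that $g=\pi_0$ on $\Lambda^*=[\lambda^*,\mu^*]$ and that, for
each grid $N\in\{N_{\min},\dots,N_{\max}\}$,
\begin{enumerate}
\item[\rm(B1)] $\Lambda^*$ contains a cell;
\item[\rm(B2)] if $g$ has the same mean on two adjacent cells, this mean
is $\pi_0$.
\end{enumerate}
Then $\hpi\to\pi_0$ almost surely.
\end{thm}

\begin{proof}
Since $\Omega$ is finite, Proposition~\ref{prop} shows that, almost
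surely, $\widehat\omega$ maximizes $\|g_\omega\|_2$ for all large $m$.
It is thus enough to show that the central height of each maximizer
$\omega$ tends to $\pi_0$. Let $N$ be its grid. By Pythagoras' theorem,
\[
\|g_N\|_2^2=\|g_\omega\|_2^2+\|g_N-g_\omega\|_2^2 ,
\]
so maximality forces $g_\omega=g_N$. If the central column has several
cells, $g$ therefore has the same mean on all of them, and this mean is
$\pi_0$ by (B2). If $\omega$ is regular, the lowest of its means is
$\pi_0$, by (B1) and $g\ge\pi_0$. In both cases the law of large numbers
gives the result.
\end{proof}

\noindent\textit{Remarks:}
\begin{enumerate}
\item Theorem~2.1 of \cite{CR} only asks that $1/N\le\mu^*-\lambda^*$
and that $g$ be constant on no larger interval containing $\Lambda^*$.
In that form it is false: the Appendix shows that neither (B1) nor (B2)
can be dropped. The proof in \cite{CR} takes for granted that some
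column fits in $\Lambda^*$, and that a central column which does not fit
has a strictly larger bias.
\item Given (B1), condition (B2) holds if $g$ is strictly decreasing on
$[0,\lambda^*]$ and strictly increasing on $[\mu^*,1]$. Indeed, two
adjacent cells then both lie in $[0,\mu^*]$ or both in $[\lambda^*,1]$,
where $g$ is monotone, and equal means force them into $\Lambda^*$.
\item One may discard the regular partitions, as in \cite{NM}. The proof
is unchanged if $\Lambda^*$ contains two adjacent cells, since merging
them leaves $g_N$ as it is. For the nested grids of \cite{NM}, take $N$
to be the finest grid in the proof; the hypotheses are then needed for
that grid only. The algebraic conditions \cite[(9)]{NM} are not
required.
\end{enumerate}

\subsection{FDR control by the plug-in MTP}\label{sec:fdr}
For $t\in[0,1]$, put
\[
R(t)=\sharp\{i:P_i\le t\},\quad FP(t)=\sharp\{i:H_i=0,\ P_i\le t\},
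\quad \Gamma(t)=\frac{FP(t)}{R(t)\vee1}.
\]
For $\theta\ge0$, the threshold of \cite{CR} is
\[
T_\alpha(\theta)=\sup\{t\in(0,1):\ m\theta t\le\alpha R(t)\},
\qquad \sup\emptyset=0 .
\]

\begin{defn}[Plug-in MTP]
Given a margin $\delta\ge0$, the $i$th hypothesis is rejected when
$P_i\le T_\alpha(\hpi+\delta)$.
\end{defn}

Let $Q(t)=\pi_0t/G(t)$ and $I_\alpha=\{t\in(0,1]:Q(t)\le\alpha\}$. The
following statement contains Theorem~2.2 of \cite{CR}.

\begin{thm}\label{thm:fdr}
Let $\delta\ge0$ and $\alpha\in[0,\pi_0)$.
\begin{enumerate}
\item[\rm(i)] Suppose that $f=0$ on $[\lambda^*,\mu^*]$, with $f$
nonincreasing to the left of this interval and nondecreasing to its
right. Then $Q(s)\le Q(t)$ for all $s<t$ in $I_\alpha$, and the
inequality is strict unless $g$ is constant on $(0,t)$.
\item[\rm(ii)] For every density $f$ and every $m\ge2$,
\[
\E\big[\Gamma(T_\alpha(\hpi+\delta))\big]\ \le\
\frac{\alpha\pi_0+4N_{\max}/\sqrt m}{\pi_0+\delta}\ \le\ \alpha+o(1).
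\]
\end{enumerate}
\end{thm}

\noindent\textit{Remark:} In \cite{CR}, both parts assume that
$\delta>0$ and that $f$ is differentiable and shaped as in (i). The
exception in (i) cannot be removed, since $Q$ is constant on $(0,t)$
whenever $g$ is. Conditions (B1) and (B2) are not assumed here.

\medskip
Part (ii) rests on one lemma.

\begin{lem}\label{lem}
Let $0<h<1$ and $\F=\sigma(H_i,\,P_i\vee h:\ 1\le i\le m)$. If
$\theta\ge0$ is $\F$-measurable and $T=T_\alpha(\theta)$, then
\[
\theta\,\E[\Gamma(T)\mid\F]\ \le\
\alpha\sup_{h\le t\le1}\frac{FP(t)}{mt}.
\]
\end{lem}

\begin{proof}
Since $R$ is nondecreasing,
\begin{equation}\label{self}
m\theta T\le\alpha R(T).
\end{equation}
For $t\ge h$, the counts $R(t)$ and $FP(t)$ are $\F$-measurable. Hence
so are the supremum in the statement and the event $\{T>h\}$. On this
event, \eqref{self} gives $\theta\,\Gamma(T)\le\alpha FP(T)/(mT)$, and
the bound follows.

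On $\{T\le h\}$, we have $\theta>0$, and all false rejections belong to
the $\F$-measurable set $A=\{i:H_i=0,\ P_i\le h\}$. For $i\in A$, let
$R_i\ge1$ be the number of rejections when $P_i$ is replaced by 0 and
$\theta$ is kept fixed. If $P_i\le T$, this replacement leaves $R(t)$
unchanged for $t\ge T$ and does not decrease it elsewhere. The threshold
is then unchanged, and $R_i=R(T)$. By \eqref{self},
\[
\Gamma(T)\le\sum_{i\in A}
\frac{\mathbf 1\{m\theta P_i\le\alpha R_i\}}{R_i}.
\]
Given $\F$, each $P_i$ with $i\in A$ is uniform on $[0,h]$ and
independent of the other p-values, hence of $R_i$. Each term thus has
conditional expectation at most $\alpha/(m\theta h)$, and there are
$FP(h)$ terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fdr}]
(i) Fix $t\in I_\alpha$ and let $c=G(t)/t$. Then $c>1$, because
$\alpha<\pi_0$. The function $\psi(u)=G(u)-cu$ is concave on
$[0,\mu^*]$, convex on $[\mu^*,1]$, and satisfies
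$\psi(0)=\psi(t)=0>\psi(1)$. If $t>\mu^*$, convexity gives $\psi>0$ on
$[\mu^*,t)$, and concavity extends this to $(0,t)$. If $t\le\mu^*$,
concavity gives either $\psi>0$ on $(0,t)$, or $\psi=0$ and $g=c$ on
$(0,t)$. The claim follows, since $Q(t)-Q(s)$ has the sign of $\psi(s)$.

\medskip\noindent
(ii) Take $h=1/N_{\max}$ and $\theta=\hpi+\delta$. In every grid, $P_i$
and $P_i\vee h$ lie in the same cell. As $\hpi$ is a function of the
cell counts, $\theta$ is $\F$-measurable. Put
\[
Y=\E[\Gamma(T_\alpha(\theta))\mid\F]\in[0,1],\qquad
\Delta=\sup_{0\le t\le1}\Big|\frac{FP(t)}m-\pi_0t\Big| .
\]
Lemma~\ref{lem} gives $\theta Y\le\alpha(\pi_0+\Delta/h)$. Every column
has length at least $h$, so
\[
\hpi\ \ge\ \frac{FP(\hmu)-FP(\hl)}{m(\hmu-\hl)}\ \ge\
\pi_0-\frac{2\Delta}h .
\]
Together, these two inequalities yield
\begin{equation}\label{final}
(\pi_0+\delta)\,Y\ \le\ \theta Y+\frac{2\Delta}h\ \le\
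\alpha\pi_0+\frac{3\Delta}h .
\end{equation}
On $[0,1]$, $FP(t)/m$ is the empirical distribution function of the
i.i.d.\ variables $P_i+2H_i$, and $\pi_0t$ is their distribution
function. So $\E\Delta\to0$ by the Glivenko--Cantelli theorem and
bounded convergence. Taking expectations in \eqref{final} proves the
bound $\alpha+o(1)$.

For the explicit constant we use the Dvoretzky--Kiefer--Wolfowitz
inequality \cite{Mas}: the empirical distribution function $F_m$ of $m$
i.i.d.\ real variables with distribution function $F$ satisfies
$\Pr[\|F_m-F\|_\infty>x]\le2e^{-2mx^2}$ for all $x>0$. Integrating over
$x$ gives $3\,\E\Delta\le3\sqrt{\pi/(2m)}\le4/\sqrt m$.
\end{proof}

\section{Discussion}
The proof of FDR control uses two facts about $\hpi$: it depends only on
the cell counts, and it is the height of a column. The bound therefore
holds for leave-one-out cross-validation, for penalized criteria, and
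for any other rule that picks a column from these counts. The choice of
rule matters for consistency and power.

The bound also allows $\delta=0$, and grids that grow with $m$ as long
as $N_{\max}=o(\sqrt m)$. For $\alpha,\delta>0$, the FDR is at most
$\alpha$, with no remainder, once $m\ge(4N_{\max}/(\alpha\delta))^2$. We
have not tried to optimize the remainder. It is too large to be
informative in the simulations of \cite{CR}, where $m=1000$ and
$N_{\max}=100$.

\section{Appendix}
In both examples $\pi_0=1/2$, the set where $f$ vanishes is exactly
$\Lambda^*$, and $1/N\le\mu^*-\lambda^*$ for each grid. The hypotheses
of \cite[Theorem~2.1]{CR} thus hold, and yet $\hpi$ is not consistent.
(We disregard the range $[0,1]$ given to the density in that statement,
which would force $g=1$ almost everywhere.)

\paragraph{Without (B1).}
Take $N\in\{2,3\}$, $\Lambda^*=[0.1,0.6]$, and $f=2$ outside
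$\Lambda^*$. The cell means of $f$ are $(0.4,1.6)$ and $(0.6,0.4,2)$, so
(B2) holds. They are all positive, so every height tends to a limit
larger than $\pi_0$.

\paragraph{Without (B2).}
Take $N\in\{4,5\}$, $\Lambda^*=[1/2,1]$, and $f=2$ on $[0,1/2)$. Then
(B1) holds, and $g$ takes the values $3/2$ and $1/2$. Exactly three
partitions satisfy $g_\omega=g$, all from the grid $N=4$: the regular
one $\omega^0$, the one $\omega^-$ that merges the first two cells, and
the one $\omega^+$ that merges the last two. By Proposition~\ref{prop},
$\widehat\omega$ is eventually one of these.

We first check that $\hp(\omega^-)=1$ for large $m$. By \eqref{lpo},
$\hR_p=\hR_1+w_p\,v(\hq)$ for a number $w_p\ge0$. Hence
\[
V_p(q)\ge V_1(q)+2w_p\Cov_q\big(\hR_1,v(\hq)\big).
\]
Expand the quadratic functions $b$ and $v$ at $q$, and use
$\E_q\|\hq-q\|^4=O(m^{-2})$. This gives, uniformly in $q$,
\[
m\Cov_q\big(\hR_1,v(\hq)\big)\longrightarrow
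\kappa(q)=\Cov\Big(-\frac{2q_J}{\omega_J},\,
\frac{1-2q_J}{\omega_J}\Big),
\]
where the index $J$ has law $q$. For $\omega^-$ and the true $q$, take
for $J$ the column of $P_1$. Then $q_J/\omega_J=g(P_1)$ and
$1/\omega_J=5-2g(P_1)$ almost surely, so $\kappa(q)=8\Var g(P_1)>0$.
Since $\kappa$ is continuous, almost surely for large $m$ we have
$V_p(\hq)\ge V_1(\hq)$ for all $p$. As $B_p(\hq)$ is then strictly
increasing in $p$, it follows that $\hp(\omega^-)=1$.

Now let $\omega$ be $\omega^0$ or $\omega^+$, and let $m_1,m_2$ be the
counts of the first two cells. The value of $b(\hq)$ for $\omega$
exceeds that for $\omega^-$ by at most $2(m_1-m_2)^2/m^2$. The sum of
the heights is $v(\hq)+b(\hq)$. It tends to $5/2$, $7/2$ and $4$ for
$\omega^-$, $\omega^+$ and $\omega^0$ respectively, while
$b(\hq)\to\|g\|_2^2$ for all three. Using
$\hR_{\hp}(\omega)\ge\hR_1(\omega)$ and \eqref{lpo}, we obtain almost
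surely
\[
m\big(\hR_{\hp}(\omega)-\hR_{\hp}(\omega^-)\big)\ \ge\
2-\frac{2(m_1-m_2)^2}m-o(1).
\]
Finally, $(m_1-m_2)/\sqrt m$ converges in law to
$Z\sim\mathcal N(0,3/4)$. Therefore
\[
\liminf_{m\to+\infty}\Pr[\widehat\omega=\omega^-]\ \ge\
\Pr[|Z|<1]\approx0.75 ,
\]
and the central height of $\omega^-$ tends to $3/2\neq\pi_0$. This
conclusion holds whichever central column is assigned to the regular
partitions, and also if they are discarded.

\end{document}
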